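\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Rm}{R_{\max}}
\newcommand{\kb}{\bar\kappa}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{The price of ignorance at high rates:\\ Decoder side information and known deadlines in lossless source coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-alphabet memoryless source $X$ is compressed in real time at rate $R$, and each symbol must be recovered after a fixed delay using side information that only the decoder sees. Chang and Sahai bounded the error exponent $E_{si}(R)$ of this problem and left a gap for asymmetric sources. We close the gap at the high-rate end for every nonuniform binary source whose two letters can produce a common side-information letter. As $R\to1$,
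\[E_{si}(R)=E_s(R)+\kappa(1-R)+o(1-R),\]
where $E_s$ is the exponent with no side information and $\kappa$ is a single-letter constant. For nonuniform sources on larger alphabets with pairwise confusable letters, we find the coefficient within a factor of four.

For an arbitrary source we determine $E_{si}$, at all rates but one, up to an additive constant, in terms of a multi-letter zero-error exponent. Once that exponent exceeds the constant, it is the exact reliability of encoders that do not know the deadline. Finally, for a class of sources with an independent bursty component, we determine $E_{si}$ exactly on an interval of rates. There an encoder that knows the deadline does as well as one that sees the side information.
\end{abstract}

\section{Introduction}

Slepian and Wolf \cite{SW} showed that an encoder loses no rate by not seeing the decoder's side information. For block codes at rates near the conditional entropy, it loses no error exponent either \cite{Gal,CK}.

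Chang and Sahai \cite{CS} found that the picture changes when symbols arrive one at a time and each has its own deadline. An informed encoder should send variable-length codewords through a queue, and its exponent is a buffer-overflow exponent of the kind studied by Jelinek \cite{Jel}. For an ignorant encoder they proved an upper bound. For symmetric sources at low rates, this bound meets the exponent of sequential random binning \cite{CDS,PS}. They left the asymmetric case open.

Later work on block codes suggests what an ignorant encoder can do with an asymmetric source. It can adapt its rate to the source type \cite{CHJL}, trading decoding errors against excess rate as in Weinberger and Merhav \cite{WM}. It can also send some types with no error at all, as in Kelly and Wagner \cite{KW}, by the graph colorings of Witsenhausen \cite{Wit}. For streaming, Zhou, Tan and Motani obtained error exponents when the encoders know the whole source in advance \cite{ZTM1}, and achievable moderate-deviations constants \cite{ZTM2}. None of these results determines the exponent defined in \cite{CS}.

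Here we prove converses of a different kind, and give codes that meet them. The first theorem shows that, for every source, zero-error coding through a queue is optimal up to a constant that does not depend on the rate. When the exponent is large, such coding is exactly optimal among encoders that must serve all deadlines at once.

The definition in \cite{CS} allows the encoder to know the deadline, and this turns out to matter. An encoder whose queue is about to overflow knows that something unlikely has already happened. It can then afford to recode part of its backlog with a shorter code that relies on the side information. The second theorem measures this gain at high rates for nonuniform sources with pairwise confusable letters, and shows that for binary sources no scheme gains more to first order. The third shows that for certain sources the gain makes up the whole price of ignorance.

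Section~\ref{sec:setup} gives the setup and the results, and Section~\ref{sec:ex} compares them with \cite{CS} on examples. Sections~\ref{sec:gen}, \ref{sec:high} and \ref{sec:free} prove the three theorems. Section~\ref{sec:con} lists what remains open. The lemmas are proved in the appendices.

\section{Notation, problem setup and main results}\label{sec:setup}

The pairs $(X_i,Y_i)$ are iid on a finite set $\cX\times\cY$. The law of $X$ is $P$, which has full support, and $W(y|x)$ is the conditional law of $Y$. The uniform law on $\cX$ is $U$. Logarithms are to base two, and
\[\Rm=\log|\cX|,\qquad \delta=\Rm-R.\]
We use the standard estimates for type classes \cite{CK} without comment.

\begin{definition}
A rate-$R$ encoder has emitted $\lfloor jR\rfloor$ bits by time $j$, and these are a function of $X_1^j$. A delay-$\Delta$ decoder computes an estimate $\hat X_j(j+\Delta)$ from $Y_1^{j+\Delta}$ and the bits emitted by time $j+\Delta$.
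\end{definition}

\begin{definition}
The fixed-delay reliability $E_{si}(R)$ is the supremum of the numbers $E$ for which there are a constant $K$ and, for each $\Delta$, a rate-$R$ encoder and a delay-$\Delta$ decoder with
\begin{equation}\label{eq:def}
\Pr\{\hat X_j(j+\Delta)\ne X_j\}\le K2^{-\Delta E}\qquad\text{for all }j,\Delta\ge1.
\end{equation}
The anytime reliability $E_{any}(R)\le E_{si}(R)$ is defined in the same way with one encoder for all $\Delta$. The fixed-delay reliability is written $E_{ei}(R)$ when the encoder also sees $Y$, and $E_s(R)$ when neither end sees $Y$.
\end{definition}

\subsection{Review of known bounds}

The Gallager function is
\[E_0^{X|Y}(\rho)=\log\sum_y\Big(\sum_xP_{XY}(x,y)^{\frac1{1+\rho}}\Big)^{1+\rho},\]
and $E_0^X$ denotes the case of constant $Y$. By \cite{Gal}, for $0\le\rho\le1$ there is a block code from $n$ symbols to $k$ bits, with side information at the decoder, whose error probability is at most
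\begin{equation}\label{eq:gal}
2^{nE_0^{X|Y}(\rho)-\rho k}.
\end{equation}

\begin{theorem}[Chang and Sahai \cite{CS}]\label{thm:cs}
If $E_0^{X|Y}$ is not linear and $\rho>0$ satisfies $E_0^{X|Y}(\rho)=\rho R$, then $E_{ei}(R)=\rho R$. The same holds for $E_s$ with $E_0^X$, and for $0<R<\Rm$,
\begin{equation}\label{eq:Es}
E_s(R)=\inf_{q:\,H(q)>R}\frac{R\,D(q\|P)}{H(q)-R}.
\end{equation}
For an ignorant encoder,
\begin{equation}\label{eq:cs}
E_{si}(R)\le E^u_{si}(R)=\inf\Big\{\frac{D(q\|P)}{\alpha}+\frac{D(V\|W|q)}{\max(1,\alpha)}\Big\},
\end{equation}
where the infimum is over $\alpha>0$ and joint laws $q\times V$ under which $H(X|Y)>(1+\alpha)R$.
\end{theorem}

\subsection{Main results}

Letters $x,x'$ are \emph{confusable} if $W(y|x)W(y|x')>0$ for some $y$. Sequences are confusable if they are so in every position. For a type class $\cT\subseteq\cX^n$, let $\chi(\cT)$ be the least number of colors that gives distinct confusable sequences of $\cT$ different colors. Put
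\[
F(\rho)=\limsup_{n\to\infty}\frac1n\log\sum_{\cT}P^n(\cT)\chi(\cT)^\rho,\qquad
E_z(R)=R\sup\{\rho\ge0:F(\rho)\le\rho R\}.
\]
The function $F$ is convex with $F(0)=0$. Let $R_z$ be its right derivative at $0$. Let
\[\beta=\max_{x,x'\text{ confusable}}\ \sup_{0<\lambda<1}\ -\log\sum_yW(y|x)^\lambda W(y|x')^{1-\lambda}<\infty\]
be the largest Chernoff information between confusable letters.

\begin{theorem}\label{thm:gen}
For every source and every $R>0$,
\[E_{si}(R)\le E_z(R)+\beta,\qquad E_{any}(R)\le\max\{E_z(R),\beta\}.\]
If $R\ne R_z$, then also $E_z(R)\le E_{any}(R)\le E_{si}(R)$. In particular, $E_{any}(R)=E_z(R)$ whenever $R\ne R_z$ and $E_z(R)\ge\beta$.
\end{theorem}

In general $F$ is a multi-letter quantity. Call the source \emph{fully confusable} if every two letters are confusable, as happens whenever $W$ has no zeros. Then $\chi(\cT)=|\cT|$, so $F=E_0^X$, $R_z=H(P)$ and $E_z=E_s$.

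For such sources the constant $\beta$ can be replaced at high rates by a vanishing term. For laws $p,p'$ on $\cX$ let
\begin{equation}\label{eq:d}
d(p,p')=\min_{J,J'}\tfrac12\big[D(J\|p\times W)+D(J'\|p'\times W)\big],
\end{equation}
where $J,J'$ are laws on $\cX\times\cY$ with $X$-marginals $p,p'$ and a common $Y$-marginal. Let $\kappa=\kappa(W)$ be the least constant such that
\begin{equation}\label{eq:kappa}
\sum_{u,v}\pi(u)\pi(v)\,d(p_u,p_v)\le\kappa\sum_u\pi(u)D(p_u\|U)
\end{equation}
for every finite family $(p_u)$ and probability vector $\pi$. Set $\kb=\kappa$ if $|\cX|=2$, and $\kb=4\kappa$ otherwise.

\begin{theorem}\label{thm:high}
Let the source be fully confusable. Then $\kappa$ is finite, and it is positive unless $X$ and $Y$ are independent. For every $0<R<\Rm$,
\begin{equation}\label{eq:upper}
E_{si}(R)\le\max\{E_s(R),\kb R\}+\kb\delta.
\end{equation}
If $P\ne U$, then $E_s(R)\to\infty$ as $\delta\to0$, and
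\begin{equation}\label{eq:lower}
E_{si}(R)\ge E_s(R)+\kappa\delta-o(\delta).
\end{equation}
Hence, if $P\neq U$ and $|\cX|=2$,
\[E_{si}(R)=E_s(R)+\kappa\delta+o(\delta).\]
If $W$ is a binary symmetric channel with crossover probability $\epsilon\in(0,1)$, then $\kappa=\dfrac{(1-2\epsilon)^2}{8\epsilon(1-\epsilon)}$.
\end{theorem}

The two theorems together separate the two kinds of encoder.

\begin{corollary}
If the source is fully confusable, $P\ne U$, and $X,Y$ are dependent, then $E_{any}(R)=E_s(R)<E_{si}(R)$ for all $R<\Rm$ close enough to $\Rm$.
\end{corollary}

The last theorem gives $E_{si}$ exactly for a class of asymmetric sources.

\begin{theorem}\label{thm:free}
Let $X=(S,Z)$, where $S$ takes values in $\cS$ and $Z$ is independent of $(S,Y)$. Suppose that $0<\lambda<\rho\le1$, that $R=E_0^{X|Y}(\rho)/\rho$, and that
\begin{equation}\label{eq:cond}
2\lambda R-E_0^Z(\lambda)>\rho\,(R+\log|\cS|).
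\end{equation}
Then $E_{si}(R)=E_{ei}(R)=\rho R$.
\end{theorem}

\section{Comparison and numeric examples}\label{sec:ex}

\subsection{The earlier bound at high rates}

Let the source be fully confusable and nonuniform, with $X,Y$ dependent. For small $\delta$, the constraint in \eqref{eq:cs} forces $\alpha<(H(q)-R)/R<1$, so the first term there is at least $E_s(R)$. The constraint also forces $q\times V$ towards a product law with $q=U$. By lower semicontinuity of divergence,
\[\liminf_{\delta\to0}\,[E^u_{si}(R)-E_s(R)]\ \ge\ \min_\nu\sum_xU(x)D(\nu\|W(\cdot|x))>0.\]
So $E^u_{si}-E_s$ stays bounded away from zero, whereas $E_{si}-E_s$ is of order $\delta$.

For example, take a binary source with $P(1)=0.1$ and a binary symmetric channel with crossover probability $0.1$. Then $\kappa=8/9$, and both $\beta$ and the minimum above equal $-\log0.6\approx0.74$. Theorem~\ref{thm:gen} gives $E_{any}=E_s$ on $0.70\le R<1$. The bounds on $E_{si}$ are as follows.
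\[
\begin{array}{l|ccc}
R&0.678&0.826&0.928\\\hline
\text{lower bound }E_s(R)&0.68&2.48&8.35\\
\text{upper bound \eqref{eq:upper}}&0.96&2.63&8.41
\end{array}
\]
The columns correspond to $\rho=1,3,9$, and all entries are rounded.

The improvement can be infinite. Let $X$ be ternary and let $Y$ be uniform on the two letters other than $X$. Then $E^u_{si}(R)=\infty$ for $R\ge1$. Here $\beta=1$, so $E_s(R)\le E_{si}(R)\le E_s(R)+1<\infty$ for all $R<\log3$.

\subsection{A source for which the deadline decides everything}

\begin{corollary}\label{cor:all}
Let $(S,Y)$ be dependent and fully confusable, and let $0<\epsilon<1/2$. Let $Z$ be independent of $(S,Y)$, equal to $0$ with probability $1-2^{-k}$, and otherwise uniform on $4^k$ further values. If $k$ is large, then $X=(S,Z)$ satisfies
\[E_{any}(R)=E_s(R)<E_{si}(R)=E_{ei}(R)\qquad\text{for }\epsilon k\le R\le(1-\epsilon)k.\]
\end{corollary}

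\emph{Proof:} Uniformly for $\lambda\in[0,1]$, each of $E_0^Z(\lambda)$, $E_0^X(\lambda)$ and $E_0^{X|Y}(\lambda)$ equals $k(2\lambda-1)^++O(1)$. For $R=\theta k$, the root is therefore $\rho=1/(2-\theta)+O(1/k)\in(1/2,1)$. With $\lambda=1/2$, condition \eqref{eq:cond} reads $\theta k>\theta k/(2-\theta)+O(1)$, which holds. Next, $E_s(R)\ge R/2>\beta$ and $R>H(P)$, because $\beta$ and $H(P)$ are bounded in $k$. So Theorem~\ref{thm:gen} gives $E_{any}=E_s$. Finally, for dependent $S,Y$ the reverse Minkowski inequality $E_0^{S|Y}(\rho)\le E_0^S(\rho)$ is strict, so $E_s<E_{ei}$. \done

Here $H(X|Y)=O(1)$ and $\Rm=2k+O(1)$, so for small $\epsilon$ the interval covers nearly half of the nontrivial rates.

\section{Arbitrary sources}\label{sec:gen}

This section proves Theorem~\ref{thm:gen}.

\subsection{Achievability}\label{sec:queue}

All our codes start from the queue of \cite{Jel,CS}. Time is cut into frames of $N$ symbols. At the end of a frame, its block of symbols is given a prefix-free codeword that begins with $1$, and the codeword joins a first-in first-out (FIFO) queue. In each frame the first $c$ bits of the queue are sent, padded with zeros if necessary. This is possible at every rate of at least $c/N$.

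A \emph{busy period} begins when a block enters an empty queue. Number its blocks $1,2,\dots$, let $\ell_i$ be their codeword lengths, and put $T=\lfloor\Delta/N\rfloor-2$. Block $i$ is on time if the bits it needs are among the first $(i+T)c$ sent in the busy period. Under FIFO it is therefore late only if
\begin{equation}\label{eq:late}
\sum_{h\le i}(\ell_h-c)>cT.
\end{equation}
Suppose that $\Ex2^{\rho(\ell-c)}\le1/2$. Markov's inequality, summed over the possible starts of the busy period, shows that a given block satisfies \eqref{eq:late} with probability at most $2^{-\rho cT}$.

If $R<R_z$, then $E_z(R)=0$ and there is nothing to prove. Let $R>R_z$ and $0<\rho<E_z(R)/R$. Convexity gives $F(\rho)<\rho R$. As in \cite{KW}, encode a block by its type and its color. Together with the side information, these determine the block. With $c=\lfloor NR\rfloor$,
\[\Ex2^{\rho(\ell-c)}\le2^{N(F(\rho)-\rho R)+o(N)}\le1/2\]
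for large $N$. The encoder does not depend on $\Delta$, so $E_{any}(R)\ge\rho c/N$. Let $N\to\infty$ and then $\rho\uparrow E_z(R)/R$. \done

\subsection{Converse}

We extract a coloring from a reliable code. Suppose that \eqref{eq:def} holds with $E>\beta'>\beta$. Put $\rho=(E-\beta')/R$ in the fixed-delay case and $\rho=E/R$ in the anytime case. It suffices to show that $F(\rho)\le\rho R$.

Consider a test between two confusable input sequences that differ in at most $k$ positions. Its two error probabilities sum to at least $2^{-\beta'k}/K'$, for a constant $K'$. This follows from Chernoff's theorem \cite{Che} after grouping the positions by their pair of letters, because the overlap $\sum_y\min\{\mu(y),\mu'(y)\}$ is supermultiplicative under products.

Fix a type class $\cT\subseteq\cX^n$ and let
\[\Delta=\big\lceil(\sqrt n-\log P^n(\cT))/(\rho R)\big\rceil.\]
In the fixed-delay case, use the code of delay $\Delta$ and put $k_j=\Delta+1$. In the anytime case, decode every $X_j$ with $j\le n$ at time $n+\Delta$, and put $k_j=n-j+1$. Let $e_j$ be the error probability at position $j$ conditional on $X_1^{n+\Delta}$. In both cases
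\[2^{\beta'k_j}\,\Ex e_j\le K2^{\beta'}2^{-\rho R\Delta}\le K2^{\beta'-\sqrt n}P^n(\cT).\]
Hence, for large $n$, there is a fixed continuation $x_{n+1}^{n+\Delta}$ with which at least half of the sequences in $\cT$ satisfy
\[\sum_{j\le n}2^{\beta'k_j}e_j\le2nK2^{\beta'-\sqrt n}<\frac1{2K'}.\]

Suppose that two of these sequences are distinct and confusable, and produce the same bits up to time $n+\Delta$. Let $j$ be the first position where they differ. The estimate of $X_j$ is then a test between inputs that differ in at most $k_j$ of the positions it observes. This contradicts the testing bound.

So the bits properly color half of $\cT$ with at most $2^{(n+\Delta)R}$ colors. Coordinate permutations preserve confusability. By a union bound, $\lceil n\Rm\rceil+1$ randomly permuted copies of this half cover $\cT$ with positive probability; this is Ahlswede's covering argument \cite{Ahl}. Thus $\chi(\cT)\le O(n)2^{(n+\Delta)R}$, and
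\[P^n(\cT)\chi(\cT)^\rho\le2^{\rho nR+O(\sqrt n)}\]
uniformly in $\cT$. Summing over types gives $F(\rho)\le\rho R$. \done

\section{Fully confusable sources at high rates}\label{sec:high}

This section proves Theorem~\ref{thm:high}. The source is fully confusable throughout. The idea on both sides is the same. When a queue first overflows, its oldest symbols still have about $\delta\Delta$ bits to spare before their deadlines. These bits can describe later symbols coarsely, which makes the later side information useful. The constant $\kappa$ is the exponent that our code gains per spare bit.

For $t\in\mathbb R^{\cY}$ put $\Lambda_x(t)=\log\sum_yW(y|x)2^{t(y)}$.

\begin{lemma}\label{lem:d}
(a) The minimizer $(J,J')$ in \eqref{eq:d} exists and is unique. The constant $\kappa$ is finite, and it is positive unless $X,Y$ are independent.

(b) $d(p,p')=\sup_t-\frac12\sum_x[\,p(x)\Lambda_x(t)+p'(x)\Lambda_x(-t)\,]$.

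(c) At the minimizer, let $a(p,p')=D(J\|p\times W)$. Then $a$ is continuous and $a(p,p')+a(p',p)=2d(p,p')$.

(d) If $\cX=\{0,1\}$ and $p(1)\ge p'(1)$, then $J(1,y)\ge J'(1,y)$ for all $y$.

(e) For the binary symmetric channel, $\kappa$ has the value given in Theorem~\ref{thm:high}.
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:d}.

\subsection{Achievability}

The recoding step quantizes and bins, as Wyner and Ziv do \cite{WZ}, and then refines the symbols in time order.

\begin{lemma}\label{lem:code}
Let $0<\kappa'<\kappa$. There are $\sigma,\gamma>0$ and an integer $n_0$ such that every large multiple $n$ of $n_0$ admits a fixed-length code for $\cX^n$ with these properties:
\begin{itemize}
\item it has at most $n(\Rm-\gamma)$ bits;
\item the estimate of $x_j$ uses only $Y_1^n$ and the first $j\Rm+\sigma n$ bits;
\item if $X_1^n$ is uniform, the probability of any error is at most $2^{-\kappa'\sigma n}$.
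\end{itemize}
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:code}.

If $\kappa=0$, then \eqref{eq:lower} is trivial. Otherwise fix $0<\kappa'<\kappa$ and $0<\epsilon<1/4$. We take $\delta$ small, then $N$ large, and then $\Delta\to\infty$.

\subsubsection{The tilted source}
Let $E_0^X(\rho)=\rho R$, let $Q\propto P^{1/(1+\rho)}$, and put $e(x)=-\log Q(x)-R$. Direct calculation gives
\[
e(x)=\frac{-\log P(x)-R}{1+\rho},\qquad Q(x)=P(x)2^{\rho e(x)},\qquad
\Ex_Qe=\delta-D(Q\|U)=\frac{D(Q\|P)}\rho .
\]
Since $P\neq U$, we have $\rho\to\infty$ as $\delta\to0$, and so $E_s(R)\to\infty$. Also $Q=U+O(1/\rho)$ and $D(Q\|U)=O(\rho^{-2})$. It follows that $\rho\delta\to D(U\|P)>0$. So there is a constant $C$ such that, for small $\delta$,
\begin{equation}\label{eq:e}
|e(x)|\le C\delta,\qquad \Ex_Qe\ge(1-\epsilon/2)\delta.
\end{equation}

\subsubsection{The code}
Use the queue with $c=\lceil NR\rceil+4$, which fits any given rate above $R$ when $N$ is large. The ordinary codeword of a block is $10$ followed by a Shannon codeword for $Q^N$. Its length $\ell$ satisfies
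\begin{equation}\label{eq:len}
\sum_{i=1}^Ne(x_i)-3\le\ell-c\le\sum_{i=1}^Ne(x_i)-1,
\quad\text{and hence}\quad P^N(x)2^{\rho(\ell-c)}\le\tfrac12Q^N(x).
\end{equation}
Let $u=\lfloor(1-\epsilon)T\rfloor$. Let $n$ be the largest multiple of $Nn_0$ not exceeding $(1-4\epsilon)\delta uN/\sigma$. For small $\delta$ we have $n<uN$.

Let $t$ be the first block of a busy period that satisfies \eqref{eq:late}, if there is one. When it arrives, the queue holds more than $cT$ bits. By \eqref{eq:e}, any $u$ codewords have total length at most $cT$. So the last $u$ codewords are still wholly in the queue. The encoder replaces the oldest $n/N$ of these by $11$ followed by the codeword of Lemma~\ref{lem:code}. It makes no other replacement in this busy period. The stream can still be parsed without $Y$, so errors do not propagate.

\subsubsection{Blocks that are not recoded}
The replaced codewords had at least $n(\Rm-(C+1)\delta)$ bits, so the replacement saves at least $\gamma n/2$ bits. Blocks before $t$ that are not recoded remain on time. A block from $t$ onward is late only if the sum in \eqref{eq:late} exceeds $cT+\gamma n/2$. This has probability at most $2^{-\rho cT}2^{-\rho\gamma n/2}$.

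\subsubsection{Recoded blocks}
Let $B_1$ be the event that $e$ sums to less than $(1-\epsilon)\delta uN$ over blocks $t-u+1,\dots,t$. Let $B_2$ be the event that the code of Lemma~\ref{lem:code} errs on the first $n$ symbols of these blocks.

Outside $B_1$, \eqref{eq:len} gives $\sum_{t-u<h\le t}(\ell_h-c)\ge(1-2\epsilon)\delta uN$. By the choice of $t$, we have $\sum_{h\le t}(\ell_h-c)\le cT+O(1)$, where $O(1)$ is bounded in $\Delta$. So the number of bits needed by the recoded block $t-u+i$ is at most
\[
\sum_{h\le t-u}\ell_h+2+iN\Rm+\sigma n\le(t-u+i+T)c+(\sigma+\delta)n-(1-2\epsilon)\delta uN+O(1).
\]
For $\delta\le\epsilon\sigma$ we have $(\sigma+\delta)n\le(1-3\epsilon)\delta uN$, and the block is on time. Thus a recoded block is wrong only on $B_1\cup B_2$.

Fix the time of the replacement, and sum over the start of the busy period. By \eqref{eq:len}, the probability that a replacement occurs at that time together with $B_i$ is at most $2^{-\rho cT}Q(B_i)$. Here $Q(\cdot)$ denotes probability for the iid source $Q\times W$. Hoeffding's inequality, and the bound $Q(x)\le2^{(C+1)\delta}U(x)$, give
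\[Q(B_1)\le\exp\Big(-\frac{\epsilon^2uN}{8C^2}\Big),\qquad Q(B_2)\le2^{-(\kappa'\sigma-(C+1)\delta)n}.\]
A given block can be recoded at no more than $u$ different times. For small $\delta$, both $Q(B_1)$ and $2^{-\rho\gamma n/2}$ are at most $2^{-\kappa'\sigma n}$. Hence the exponent
\[E_s(R)+(1-\epsilon)(1-4\epsilon)\big(\kappa'-(C+1)\delta/\sigma\big)\delta\]
is achievable at every rate above $R$. This expression is continuous in $R$, so it is also a lower bound on $E_{si}(R)$. Since $\epsilon$ and $\kappa'$ were arbitrary, \eqref{eq:lower} follows. \done

\subsection{Converse}

Section~\ref{sec:gen} found two sequences that the decoder must tell apart. Here we find many large \emph{sets} of sequences, and show that large sets are hard to tell apart.

\begin{lemma}\label{lem:test}
For each $\epsilon>0$ there is an integer $M$ such that the following holds for all large $n$ and all $s\geq0$. Let $A_1,\dots,A_M\subseteq\cX^n$ satisfy $|A_m|\ge2^{n\Rm-s}$. Under hypothesis $m$, the input to $W^n$ is uniform on $A_m$. Then every test based on the output, randomized or not, errs under some hypothesis with probability at least $2^{-\kb s-\epsilon n}$.
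\end{lemma}
\emph{Proof:} See Appendix~\ref{app:test}.

For two sets, this is akin to reverse hypercontractivity \cite{MORSS}. The proof combines Marton's sequential coupling \cite{Mar} with the zero-rate argument of Shannon, Gallager and Berlekamp \cite{SGB}, in the form that uses Koml\'os's symmetrization \cite{Kom,BD}.

\subsubsection{Good sequences}
Suppose that \eqref{eq:def} holds. Fix $\epsilon$ and the corresponding $M$. Fix an integer $r$ and a rational law $q$ with $H=H(q)>R$, and write $D=D(q\|P)$. Let $L$ be the least integer with
\begin{equation}\label{eq:L}
L(H-R)>rR.
\end{equation}
Let $w\to\infty$ through lengths for which $q$ is a type, and let $\cT\subseteq\cX^w$ be its class. Use the code of delay $\Delta=rw$, and cut the source into blocks of length $w$. Block $k$ is decoded by time $(k+r)w$. Let $e_k$ be the probability of an error in block $k$, conditional on the source up to that time.

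Draw the first $L$ blocks uniformly from $\cT^L$, and the rest of the source from $P$. Put $h_k=\min(k+r,L)$. Up to time $(k+r)w$, this law is at most $P^w(\cT)^{-h_k}$ times the true one. So $\sum_{k\le L}P^w(\cT)^{h_k}e_k$ has mean at most $LwK2^{-\Delta E}$. We can therefore fix the source after block $L$, and find $\cG\subseteq\cT^L$ with $|\cG|\ge|\cT|^L/2$, such that
\begin{equation}\label{eq:good}
e_k\le2LwK2^{-\Delta E}P^w(\cT)^{-h_k}=2^{-w(rE-h_kD)+o(w)}\quad\text{on $\cG$, for all }k\le L.
\end{equation}

\subsubsection{Many large cells}
A \emph{cell} of level $k$ is a nonempty set consisting of all sequences in $\cG$ with given first $k$ blocks and given encoded bits up to time $(k+r)w$. A \emph{family} of level $k$ consists of all level-$k$ cells with given first $k-1$ blocks and given bits up to that time.

\begin{lemma}\label{lem:cells}
For large $w$, some family of some level $k\le L$ contains $M$ cells, each of size at least
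\[\theta_k=\frac{|\cG|}{2LM^L\,|\cT|\,2^{(k+r)wR}}.\]
\end{lemma}
\emph{Proof:} See Appendix~\ref{app:cells}.

\subsubsection{Final details in proving Theorem~\ref{thm:high}}
Pass to a subsequence of $w$ on which $k$ is constant, and write $h=h_k$. Let $A_m$ be the projection of the $m$th cell onto blocks $k,\dots,h$. Then $|A_m|\ge\theta_k/|\cT|^{L-h}$. So Lemma~\ref{lem:test} applies with $n=(h-k+1)w$ and
\begin{align*}
s/w&=(h-k+1)\Rm-(h-1)H+(k+r)R+o(1)\\
&=(h-k)\delta+\Rm+H+rR-h(H-R)+o(1)\\
&\le r\delta+2\Rm+(L-h)(H-R)+o(1).
\end{align*}
The last step uses \eqref{eq:L}.

The decoder supplies a test among the $A_m$. Given the side information for blocks $k,\dots,h$, simulate the remaining side information up to time $(k+r)w$. This is possible because the source in those positions is the same under all hypotheses. Run the decoder on the common bits, and name the cell whose block $k$ matches the estimate. The error probability under every hypothesis is bounded by \eqref{eq:good}. Comparing with Lemma~\ref{lem:test} and letting $w\to\infty$,
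\begin{align*}
rE&\le hD+\kb(L-h)(H-R)+\kb(r\delta+2\Rm)+\epsilon(r+1)\\
&\le L\max\{D,\kb(H-R)\}+\kb(r\delta+2\Rm)+\epsilon(r+1).
\end{align*}
Divide by $r$ and let $r\to\infty$, so that $L/r\to R/(H-R)$. Then let $\epsilon\to0$ and take the infimum over $q$. By \eqref{eq:Es}, this gives \eqref{eq:upper}. \done

\section{Sources with no price of ignorance}\label{sec:free}

This section proves Theorem~\ref{thm:free}. Condition \eqref{eq:cond} forces $Z$ to be nonuniform. Otherwise $E_0^Z(\lambda)=\lambda H(Z)\ge\lambda(R-\log|\cS|)$, which contradicts it. Hence $E_0^{X|Y}(\rho)/\rho$ is strictly increasing, and Theorem~\ref{thm:cs} gives $E_{si}(R)\le E_{ei}(R)=\rho R$. The condition persists when $\rho$ is lowered slightly. It is therefore enough to achieve the exponent $\rho R$ at every rate above $R$.

The encoder will hold $S$ back while it sends $Z$. It then learns how many bits it must save before it has committed any bits to the relevant part of $S$.

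\subsection{The code}

Use the frames of Section~\ref{sec:queue}, with $c=\lceil NR+\sqrt N\rceil$ and two streams. A header of $O(\log N)$ extra bits says how many bits of each frame belong to each stream. The $S$ part of a block is sent uncompressed, in $b=\lceil N\log|\cS|\rceil+1$ bits including a flag. The $Z$ part is sent as its type and its index within the type class, in $\ell$ bits. Then $\Ex2^{\mu\ell}\le2^{NE_0^Z(\mu)+O(\log N)}$ for $\mu\in\{\lambda,\rho\}$.

Put $\xi=\ell-c$. From $E_0^Z(\rho)+E_0^{S|Y}(\rho)=\rho R$ and from \eqref{eq:cond}, for large $N$,
\begin{equation}\label{eq:mom}
\Ex2^{\rho\xi}\le2^{-NE_0^{S|Y}(\rho)},\qquad \Ex2^{\lambda\xi}\le2^{-(\rho-\lambda)c-\rho b-1}.
\end{equation}

Let $\tau=\lfloor cT/(c+b)\rfloor$. Until block $\tau$ of a busy period arrives, $S$ bits are sent only when no $Z$ bit is waiting. If the busy period ends earlier, all its blocks are on time. Otherwise the encoder computes
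\[G=\max_{j\le\tau}\sum_{i\le j}(\xi_i+b)-cT.\]
If $G\le0$, it sends everything that remains in order of arrival, and we set $n=0$.

If $G>0$, let $j$ attain the maximum. Let $I\subseteq\{1,\dots,j\}$ be an interval that maximizes $\sum_{i\in I}\xi_i$, and let $n$ be its last element. Then
\begin{equation}\label{eq:I}
\sum_{i\in I}\xi_i\ge\sum_{i\le j}\xi_i>cT-\tau b\ge\tau c.
\end{equation}
By maximality, every initial or final segment of $I$ has a nonnegative sum. Together with \eqref{eq:I}, this shows that $Z$ bits have filled every frame since the first block of $I$ arrived. So no $S$ bit of $I$ has been sent.

The encoder replaces the $S$ codewords of $I$ by one codeword of length $|I|b-G$. This consists of a flag, an $O(\log T)$-bit description of $|I|$ and of the length, and a codeword of the block code \eqref{eq:gal} for $S$. If there is no room for the description, the encoder continues in order of arrival, and we count blocks $1,\dots,\tau$ as wrong. Otherwise it first sends the $S$ stream through block $n$, and then everything else in order of arrival. It makes no further replacement in this busy period.

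\subsection{Deadlines}

Consider the ideal order in which the $S$ stream through block $n$ comes first, and all other bits follow in order of arrival. In that order, every block $i\le\tau$ has what it needs within $(i+T)c$ bits. For $i\ge n$ this follows from the definition of $G$. For $i<n$, the number of bits needed is at most
\[(n+T)c-\sum_{i<h\le n}\ell_h\le(i+T)c.\]
Indeed, $\{i+1,\dots,n\}$ is either a final segment of $I$, or it contains $I$ and \eqref{eq:I} applies.

Now compare this with the actual order. Suppose that the $Z$ stream through block $i$ was unfinished when block $\tau$ arrived. Then no bit of a later block had been sent, and block $i$ finishes as in the ideal order. Otherwise block $i$ waits only for at most $\tau b$ further $S$ bits, and it finishes within $\tau(c+b)\le cT$ bits. The side information for $I$ is also available in time, since $\tau\le T$.

A block $i>\tau$ is late only if $\sum_{h\le i}(\xi_h+b)>cT$. By \eqref{eq:mom}, for a given block this has probability at most
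\[\sum_{i>\tau}2^{-\lambda cT}\,2^{-i[(\rho-\lambda)(c+b)+1]}\le2^{-\rho cT}.\]

\subsection{Decoding errors}

The busy periods, $I$ and $G$ depend only on the $Z$ sequence. Conditional on that sequence, \eqref{eq:gal} bounds the probability of a decoding error by
\[T^{O(1)}\,2^{|I|NE_0^{S|Y}(\rho)-\rho(|I|b-G)}.\]
This also covers the case of no room, where the bound is at least one. Let $I'=\{1,\dots,j\}\setminus I$. By \eqref{eq:I} we have $\sum_{i\in I'}\xi_i\le0$. Substituting for $G$ and using $\lambda<\rho$, the bound is at most
\[T^{O(1)}\,2^{-\rho cT}\prod_{i\in I}2^{\rho\xi_i+NE_0^{S|Y}(\rho)}\prod_{i\in I'}2^{\lambda\xi_i+\rho b}.\]
For fixed $j$, $I$ and start of the busy period, the factors are independent, and each has mean at most one by \eqref{eq:mom}. At most $\tau^4$ such choices affect a given block. Its error probability is therefore at most $T^{O(1)}2^{-\rho cT}$, which gives the exponent $\rho R$. \done

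\section{Conclusions}\label{sec:con}

For a nonuniform, fully confusable source at high rates, decoder side information is worth nothing to an anytime encoder. It is worth at most a term of order $\Rm-R$ to an encoder that knows the deadline, and for binary sources that term is determined to first order. For the sources of Corollary~\ref{cor:all}, knowing the deadline moves the exponent all the way from $E_s$ to $E_{ei}$ on an interval of rates.

We have not determined $E_{si}$ at every rate. For alphabets of three or more letters, we do not know whether the high-rate coefficient is $\kappa$. The only step that uses a binary alphabet is the simultaneous coupling in Lemma~\ref{lem:test}. It is also open whether $E_{si}-E_z$ vanishes as $E_z\to\infty$ when some letters are not confusable.

\appendices

\section{Proof of Lemma~\ref{lem:d}}\label{app:d}

(a) Couple $X\sim p$ and $X'\sim p'$ maximally. If they agree, draw $Y$ from $W(\cdot|X)$. If not, let $Y$ be a letter that both can produce. This gives a feasible pair of finite cost. The minimizer exists by compactness and is unique by strict convexity.

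In this coupling, the law of $Y$ given $X=x$ is a mixture of $W(\cdot|x)$ and another law within its support. The second law has weight $b_x=(1-p'(x)/p(x))^+$. The $\chi^2$ divergence of the mixture from $W(\cdot|x)$ is at most $b_x^2/w_0$, where $w_0$ is the least positive entry of $W$. Moreover,
\[\sum_xp(x)b_x^2\le4\sum_x\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2\le8\,[D(p\|U)+D(p'\|U)].\]
The same holds for $X'$. Divergence is at most a constant times $\chi^2$, so $d(p,p')$ is at most a constant times $D(p\|U)+D(p'\|U)$. Thus $\kappa<\infty$. If two rows of $W$ differ, then $d>0$ for the corresponding point masses, so $\kappa>0$.

(b) Enforce equality of the $Y$-marginals by adding $\sup_t\frac12[\Ex_{J'}t(Y)-\Ex_Jt(Y)]$ to the objective. The pairs of finite cost with the given $X$-marginals form a compact convex set. The resulting function is continuous and convex on this set, and affine in $t$. So the minimax theorem applies. Now use $\min_\nu[D(\nu\|W(\cdot|x))-\Ex_\nu t]=-\Lambda_x(t)$.

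(c) The identity follows from symmetry and uniqueness. By (b), $d$ is convex and lower semicontinuous. It is finite on a polytope, so it is continuous \cite[Thm.~10.2]{Roc}. Along a convergent sequence of pairs $(p,p')$, every limit point of the minimizers is therefore the unique minimizer at the limit. The two divergences in \eqref{eq:d} are lower semicontinuous and their sum converges, so each of them converges.

(d) Otherwise $J(1,\cdot)-J'(1,\cdot)$ is negative at some $y$ and positive at some $y'$. The difference $J(0,\cdot)-J'(0,\cdot)$ is its negative. Move $J$ and $J'$ towards each other by the same small amount at the four points of $\{0,1\}\times\{y,y'\}$. This preserves all marginals and $J+J'$, and it strictly increases $H(J)+H(J')$. It therefore lowers the cost, which is a contradiction.

(e) The value of $\kappa$ does not depend on the base, so use natural logarithms. Let the letters be $\pm1$ and put $r=|1-2\epsilon|$. The case $r=0$ is trivial. If $p,p'$ have means $\mu,\mu'$ and $v=|\mu-\mu'|/2$, then (b) gives
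\[d=\sup_{t\ge0}\,[vB(t)-A(t)],\qquad A=\tfrac12\ln\phi,\quad B=\operatorname{artanh}(r\tanh t),\quad \phi=1+(1-r^2)\sinh^2t.\]
Since $B'=r/\phi\le r$, we have $B\le r\sinh t\cosh t$. Therefore
\[A'=\frac{1-r^2}{r}\,B'\sinh t\cosh t\ge\frac{1-r^2}{r^2}BB'.\]
Put $\kappa_0=r^2/(2(1-r^2))$. Integration gives $A\ge B^2/(4\kappa_0)$, and so $d\le\kappa_0v^2$. For iid $\mu,\mu'$ we have $\Ex v^2\le\Ex\mu^2/2\le\Ex D(p\|U)$, by Pinsker's inequality. Hence $\kappa\le\kappa_0$.

Conversely, take the means $\pm v$ with equal weights, and choose $t=rv/(1-r^2)$. As $v\to0$, the left side of \eqref{eq:kappa} is at least $\kappa_0v^2/2-o(v^2)$, and the average divergence is $v^2/2+o(v^2)$. So $\kappa=\kappa_0$, which is the stated value. \done

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

By \eqref{eq:kappa} and Lemma~\ref{lem:d}(b), there are $\pi$, $(p_u)$ and vectors $t_{uv}=-t_{vu}$ such that
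\[\bar d:=-\sum_{u,v}\pi(u)\pi(v)\sum_xp_u(x)\Lambda_x(t_{uv})>\kappa'\bar D,\qquad \bar D:=\sum_u\pi(u)D(p_u\|U).\]
By continuity we may take $\pi$ and the $p_u$ rational. Choose $\epsilon>0$ with $\bar d-3\epsilon>\kappa'(\bar D+3\epsilon)$, and an integer $L\ge\Rm/\epsilon$. Let $m$ be large and such that $J(u,x)=\pi(u)p_u(x)$ is a type of length $m/L$.

\emph{Pairwise tests.} Let $\mathbf u,\mathbf v$ be label strings of length $m$, and let $Y_1^m$ be the output for an input $\mathbf x\in\cX^m$. Say that $\mathbf u$ \emph{beats} $\mathbf v$ if $\sum_it_{u_iv_i}(Y_i)<0$. Two strings cannot beat each other. If
\begin{equation}\label{eq:beat}
\sum_i\Lambda_{x_i}(t_{u_iv_i})\le-m(\bar d-\epsilon),
\end{equation}
then by Markov's inequality $\mathbf u$ fails to beat $\mathbf v$ with probability at most $2^{-m(\bar d-\epsilon)}$.

Suppose that $(\mathbf u,\mathbf x)$ has type $J$ and $\mathbf v$ is iid $\pi$. Then the left side of \eqref{eq:beat} has mean $-m\bar d$. By Hoeffding's inequality, \eqref{eq:beat} fails with probability at most $2^{-5\eta m}$, for some $\eta\in(0,\epsilon/4)$ that does not depend on $m$.

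\emph{Bins.} Let $n=gm$, and split the positions into $L$ equal segments. Call $x\in\cX^n$ \emph{balanced} if every letter has frequency at least $2^{-\eta}/|\cX|+1/g$ in every segment. Fix the integer $g$ so large that, for large $m$, a uniform $x$ is unbalanced with probability at most $2^{-m\bar d}$.

A \emph{bin} consists of an ordered list of $m/L$ distinct marked positions in each segment, together with $\lceil2^{4\eta m}\rceil$ label strings. Let $\mathbf x$ be the word read from $x$ at the marked positions. A string $\mathbf u$ of the bin \emph{fits} $x$ if $(\mathbf u,\mathbf x)$ has type $J$ on each segment, and \eqref{eq:beat} holds for every other string $\mathbf v$ of the bin. At most one string fits, since two such strings would each beat the other with probability above $1/2$.

Draw a bin with uniform positions and iid $\pi$ labels, and let $x$ be balanced. Each word of $\cX^m$ is read with probability at least $(2^{-\eta}/|\cX|)^m$. So a given string has the required types with probability at least $2^{-m(\bar D+\eta)-O(\log m)}$. Given this, it fits with probability at least $1/2$. These events are disjoint for different strings of the bin. Hence the bin contains a fitting string with probability at least $2^{-m(\bar D-3\eta)-O(\log m)}$. In particular $\bar D\ge3\eta$.

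With $\lceil2^{m(\bar D-2\eta)}\rceil$ independent bins, the probability that none contains a fitting string is doubly exponentially small. So some list of this many bins serves every balanced $x$.

\emph{The code.} The encoder first sends the index of a bin that contains a fitting string $\mathbf u$. For each segment in turn it then sends two things. The first is the index of the marked letters in their conditional type class given $\mathbf u$, which takes $\lceil(m/L)(\Rm-\bar D)\rceil$ bits. The second is the unmarked letters, uncompressed and in order, in groups of about $\sqrt n$. An unbalanced $x$ gets an arbitrary codeword. The decoder selects the string that beats all others in the bin.

The total length is $n\Rm-2\eta m+o(m)$. The estimate of $x_j$ needs at most $j\Rm+m\bar D+m\Rm/L+o(m)$ bits. The error probability is at most
\[2^{-m\bar d}+\lceil2^{4\eta m}\rceil2^{-m(\bar d-\epsilon)}\le2^{-m(\bar d-3\epsilon)}.\]
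The lemma follows with $\gamma=\eta/g$ and $\sigma=(\bar D+3\epsilon)/g$. \done

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

We first prove the form of Koml\'os's symmetrization \cite{Kom} that we need.

\begin{lemma}\label{lem:sym}
Let $a$ be continuous on $[0,1]^2$ and let $\eta>0$. There is an $M$ such that every array $(p_{m,i})\in[0,1]^{M\times n}$, for any $n$, has a set of at least $1/\eta$ rows in which all pairs satisfy
\[\Big|\sum_i[a(p_{m,i},p_{m',i})-a(p_{m',i},p_{m,i})]\Big|\le\eta n.\]
\end{lemma}

\emph{Proof:} By polynomial approximation, it suffices to treat finitely many monomials at once. Put $f_m^j=(p_{m,i}^j)_{i\le n}$ and $\langle f,g\rangle=\frac1n\sum_if_ig_i$. Color each pair $m<m'$ by the numbers $\langle f_m^j,f_{m'}^k\rangle$, for all $j,k$ up to the degree, rounded down to multiples of $1/K$. For large $M$, Ramsey's theorem gives $2K$ rows all of whose pairs have one color.

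Let $\bar f^j$ and $\hat f^j$ be the averages of $f_m^j$ over the first $K$ and the last $K$ of these rows. Expanding the square gives $\|\bar f^j-\hat f^j\|^2\le4/K$. For rows $m<m'$ in the set, $\langle f_m^j,f_{m'}^k\rangle$ is within $1/K$ of $\langle\bar f^j,\hat f^k\rangle$. Likewise $\langle f_{m'}^j,f_m^k\rangle$ is within $1/K$ of $\langle\hat f^j,\bar f^k\rangle$. These two inner products of averages differ by at most $4/\sqrt K$. Take $K$ large. \done

We turn to Lemma~\ref{lem:test}. We may assume $s\le n\Rm$. Fix a small $\eta>0$. The constants in $O(\eta)$ below depend only on $W$.

\emph{Conditional laws.} We generate sequences $X_m$, uniform on $A_m$, jointly and one coordinate at a time. Given the whole past, $X_{m,i}$ has the law $p_{m,i}$, its conditional law given its own past. On every path,
\[\sum_i\log\frac{p_{m,i}(X_{m,i})}{U(X_{m,i})}=n\Rm-\log|A_m|\le s.\]
The terms have conditional means $D(p_{m,i}\|U)$ and uniformly bounded conditional variances. By Chebyshev's inequality for martingales, with probability $1-o(1)$,
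\begin{equation}\label{eq:sumD}
\sum_iD(p_{m,i}\|U)\le s+\eta n\quad\text{for all }m.
\end{equation}

Write $a_{mm'}=\sum_ia(p_{m,i},p_{m',i})$, with $a$ as in Lemma~\ref{lem:d}. We will find a fixed pair $m\ne m'$ and a process $(X_m,X_{m'},Y)$ with two properties:
\begin{itemize}
\item[(i)] Given the past, $(X_{m,i},Y_i)$ and $(X_{m',i},Y_i)$ have the laws $J_i$ and $J_i'$ that attain $d(p_{m,i},p_{m',i})$.
\item[(ii)] With probability at least $M^{-2}$, both $a_{mm'}$ and $a_{m'm}$ are at most $\kb s+O(\eta)n$.
\end{itemize}

\emph{General alphabets.} Take $M=2$. At each step draw $Y_i$ from the common marginal of $J_i$ and $J_i'$, and then draw the two inputs independently given $Y_i$. This gives (i). Applying \eqref{eq:kappa} to two equally weighted laws shows that
\[a(p,p')\le2d(p,p')\le2\kappa\,[D(p\|U)+D(p'\|U)].\]
So \eqref{eq:sumD} gives (ii) with $\kb=4\kappa$.

\emph{Binary alphabets.} Identify $p$ with $p(1)$, and take $M$ from Lemma~\ref{lem:sym}. Couple all $M$ sequences by setting $X_{m,i}=1$ exactly when $\omega_i\le p_{m,i}$, where the $\omega_i$ are iid uniform on $[0,1]$.

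On a path satisfying \eqref{eq:sumD}, take the $K\ge1/\eta$ rows given by Lemma~\ref{lem:sym}. Apply \eqref{eq:kappa} in each coordinate, with $\pi$ uniform on these rows, and sum over the coordinates. Some pair of distinct rows then satisfies
\[\tfrac12(a_{mm'}+a_{m'm})=\sum_id(p_{m,i},p_{m',i})\le\frac K{K-1}\,\kappa(s+\eta n).\]
Also $|a_{mm'}-a_{m'm}|\le\eta n$. There are fewer than $M^2/2$ pairs, so one fixed pair satisfies (ii) with $\kb=\kappa$.

Property (ii) depends only on the joint law of these two sequences. It remains to add $Y$ without changing that law. If $p_{m,i}\ge p_{m',i}$, give the values $(1,1,y)$, $(1,0,y)$ and $(0,0,y)$ of $(X_{m,i},X_{m',i},Y_i)$ the probabilities
\[J_i'(1,y),\qquad J_i(1,y)-J_i'(1,y),\qquad J_i(0,y).\]
The other case is symmetric. These numbers are nonnegative by Lemma~\ref{lem:d}(d). They give (i), and they couple the inputs exactly as $\omega_i$ did.

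\emph{Change of measure.} Let
\[\Gamma_m=\sum_i\log\frac{J_i(X_{m,i},Y_i)}{p_{m,i}(X_{m,i})W(Y_i|X_{m,i})},\]
and define $\Gamma_{m'}$ in the same way from $J_i'$. By (i), $\Gamma_m-a_{mm'}$ is a sum of martingale differences with bounded variances, and so is $\Gamma_{m'}-a_{m'm}$. So for large $n$ there is an event $\Omega$, of probability at least $1/(2M^2)$, on which both $\Gamma_m$ and $\Gamma_{m'}$ are at most $\kb s+O(\eta)n$.

Apply the test to $Y$. Its output differs from $m$ or from $m'$. Without loss of generality, the event that $\Omega$ occurs and the output is not $m$ has probability at least $1/(4M^2)$.

Define a second process by replacing $J_i$ with $p_{m,i}\times W$ at every step. Keep the conditional law of $X_{m',i}$ given $(X_{m,i},Y_i)$ and the past, using $p_{m',i}$ where it is undefined. In the second process, $(X_m,Y)$ has exactly the law of hypothesis $m$. The likelihood ratio of the first process to the second is $2^{\Gamma_m}$. So the error probability under hypothesis $m$ is at least $2^{-\kb s-O(\eta)n}/(4M^2)$. Take $\eta$ small. \done

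\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

Call a level-$k$ cell \emph{heavy} if it has at least $\theta_k$ members. Suppose that every family has fewer than $M$ heavy cells. For $k=1,\dots,L$ in turn, discard the remaining level-$k$ cells that are not heavy.

Put $n_k=\lfloor(k+r)wR\rfloor$. There are at most $2^{n_1}$ families of level $1$, and each level-$k$ cell splits into at most $2^{n_{k+1}-n_k}$ families of level $k+1$. By induction, at most $M^{k-1}2^{n_k}$ families of level $k$ are present before step $k$, and at most $M^k2^{n_k}$ cells of level $k$ remain after it.

A family has at most $|\cT|$ cells. So step $k$ discards at most $M^{k-1}2^{n_k}|\cT|\theta_k\le|\cG|/(2L)$ sequences. The cells of level $L$ are single sequences, and therefore
\[|\cT|^L/4\le|\cG|/2\le M^L2^{(L+r)wR}.\]
For large $w$ this contradicts \eqref{eq:L}. \done

\end{document}
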